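\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\To}{\rightsquigarrow}
\DeclareMathOperator{\vecspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Part}[2]{\par\medskip\noindent\textit{\textbf{Part #1:} (#2)}\par\nopagebreak\noindent\ignorespaces}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{When do the Solutions Determine the Regulariser?\\
Representer Theorems for Point Evaluations in Banach spaces}
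\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Kernel methods use the representer theorem with point evaluations as data, but its known converses assume it for arbitrary linear functionals. We prove the converse for point evaluations alone. On a uniformly convex and uniformly smooth Banach space of Lipschitz functions on a connected domain, with linearly independent evaluations, a lower semicontinuous regulariser admits a representer theorem if and only if it is a non-decreasing function of the norm. The Lipschitz condition can be weakened to a H\"older condition with a sharp exponent, and the norm can be replaced by a convex regulariser with the same smoothness and convexity properties. At the critical exponent the dimension of the inputs decides: the converse holds for every strictly positive definite Lipschitz kernel in dimension at least two, and can fail in dimension one. These results come from an exact reachability theorem for repeated interpolation, which also classifies the admissible regularisers without any continuity assumption. As a consequence the minimal norm interpolants determine the function space, and its norm up to a constant factor.

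\section{Introduction}
A standard way to learn a function from finitely many of its values is to minimise an error term plus a regulariser over a large space of functions. In a reproducing kernel Hilbert space this can be carried out because of the \textit{representer theorem} (Kimeldorf and Wahba~\cite{kw}, Sch\"olkopf, Herbrich and Smola~\cite{shs}). If the regulariser is a non-decreasing function of the norm, then some solution is a linear combination of the kernel functions at the sample points. In a Banach space the same statement holds for the dual element of the solution (Micchelli and Pontil~\cite{mp}, Zhang, Xu and Zhang~\cite{zxz}).

It is natural to ask whether any other regulariser could be used. Argyriou, Micchelli and Pontil~\cite{amp} showed that on a Hilbert space no other differentiable regulariser admits a representer theorem. The regularity assumption was weakened by Dinuzzo and Sch\"olkopf~\cite{ds} and by Yu, Cheng, Schuurmans and Szepesv\'ari~\cite{ycss}. Schlegel~\cite{s1} treated arbitrary regularisers on uniformly convex and uniformly smooth Banach spaces, and later more general spaces~\cite{s2,s3}. He concluded that the solution depends on the space and not on the regulariser.

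All these converses assume that \textit{every continuous linear functional} can occur as a measurement. Their proofs start from a function $f$ and take the dual element of $f$ as the only data point. A kernel method never sees such data. It solves problems of the form
\begin{equation}\label{eq:problem}
\min\{\Omega(f) : f\in\B,\ f(x_i)=y_i\ \ \forall i=1,\ldots,m\},
\end{equation}
or their Tikhonov versions, and the point evaluations form a very thin subset of the dual space. So the results above do not say which regularisers can be used with a given kernel. Their conclusion can even be false in this setting. For the kernel $\min(x,y)$ the minimal norm interpolants are piecewise linear, and they minimise $\int|f'|^p$ for all $p\geq1$ at once. Song, Zhang and Hickernell~\cite{szh} found that the exponential and Brownian bridge kernels in one variable have a linear representer theorem for an $\ell^1$ norm. That work and the work of Wang, Song and Zhang~\cite{wsz} test prescribed coefficient norms on point data, and do not classify regularisers.

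In this paper we \textit{characterise the regularisers which admit a representer theorem for point evaluations}. We start from a convex reference regulariser $\Phi$, for example $\frac12\norm{\cdot}^2$, and ask which $\Omega$ are minimised by the interpolants that minimise $\Phi$. Among lower semicontinuous regularisers the answer is the non-decreasing functions of $\Phi$, in each of two situations. In the first, the functions in the space are smoother than a threshold set by the modulus of smoothness of the dual space. Here the interpolants may depend nonlinearly on the data, and the inputs may have any dimension. In the second, the space is a Hilbert space with a Lipschitz kernel, which is exactly at the threshold, and the inputs have dimension at least two. No symmetry of the kernel is assumed. For instance the Laplace kernel $e^{-|x-y|}$ on $\R^d$ admits a continuous regulariser which is not a function of its norm if and only if $d=1$.

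We deduce that \textit{the solutions determine the space}, which is the converse of Schlegel's conclusion. Uniqueness statements of this kind are familiar when all linear constraints are available, as in Csisz\'ar's axiomatic theory of selection rules~\cite{cs}. Here we only use the interpolants of point data.

The proofs rest on a statement about refitting. Sample a function at finitely many points, replace it by the minimal interpolant of the samples, and repeat. We show that with suitable sample points this process leads from any function \textit{exactly} to any minimal interpolant with a smaller value of $\Phi$. The fact that many small projection steps lose little norm is used in~\cite{ds,s1}, and is known in physics as dragging a state by frequent measurements (Aharonov and Vardi~\cite{av}). With point data it only allows us to move one sample point at a time. The two main new arguments show that moving two points around a loop can remove one of them, and that at the critical smoothness two points moving side by side lose less than a single point. The final passage from approximate to exact reachability follows a standard pattern from control theory (Jurdjevic~\cite{ju}).

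In section~\ref{sec:interpolants} we collect the facts about minimal interpolants that we need. In section~\ref{sec:main} we state the main results, prove three lemmas and then prove the theorems. The additional argument for Lipschitz kernels is given in section~\ref{sec:lipschitz}. Finally in section~\ref{sec:space} we recover the space from its interpolants and give examples which show the limits of the results.

\subsection{Notation}
The input space $X$ is an arcwise connected metric space with more than one point. An \textit{arc} is an injective continuous map $[0,1]\to X$, and we identify it with its image. The letters $A$ and $F$ denote finite subsets of $X$, and we write $F\cup x$ for $F\cup\{x\}$.

Throughout, $\B$ is a reflexive real Banach space of functions on $X$. We assume that the evaluations $\delta_x(f)=f(x)$ belong to $\B^*$, are linearly independent, and depend norm continuously on $x$. For a Hilbert space this says that the kernel is continuous and strictly positive definite. The evaluations separate the elements of $\B$, so by reflexivity their span is dense in $\B^*$. As in~\cite{s1} we call a Banach space \textit{uniform} if it is uniformly convex and uniformly smooth.

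\section{Minimal interpolants}\label{sec:interpolants}
Our arguments do not use the homogeneity of the norm, so we work with the following class of reference regularisers.

\begin{definition}[Uniform regulariser]
A convex function $\Phi:\B\to[0,\infty)$ with $\Phi(0)=0$ is \textit{uniform} if
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is continuously Fr\'echet differentiable and bounded on bounded sets;
\item its conjugate $\Phi^*(\mu)=\sup_f(\mu(f)-\Phi(f))$ is finite and Fr\'echet differentiable on $\B^*$, with a derivative that is uniformly continuous on bounded sets.
\end{enumerate}
\end{definition}

The main example is $\Phi=\frac1p\norm{\cdot}^p$, $1<p<\infty$, on a uniform Banach space. We refer to Z\u{a}linescu~\cite{za} for this and for the convex analysis used below. From now on we fix a uniform $\Phi$ and call $f^*=\Phi'(f)$ the \textit{dual element} of $f$. For $\Phi=\frac12\norm{\cdot}^2$ this is the dual element of~\cite{s1}.

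The map $f\mapsto f^*$ is a homeomorphism of $\B$ onto $\B^*$ with inverse $(\Phi^*)'$, and $0^*=0$. Since $\Phi^*$ is bounded on the unit ball, the sublevel sets of $\Phi$ are bounded. By (i) the dual elements are bounded on each of them. Since the dual map is injective we have the strict tangent inequality
\begin{equation}\label{eq:tangent}
\Phi(g)>\Phi(f)+f^*(g-f)\qquad\text{for } g\neq f.
\end{equation}

\begin{definition}[Finite expansions]
We put
$$\Gamma_A=\{f\in\B : f^*\in\vecspan\{\delta_x : x\in A\}\},\qquad \Gamma=\bigcup_A\Gamma_A.$$
For $f\in\Gamma$ we write $f^*=\sum_x c_x(f)\delta_x$. The points with $c_x(f)\neq0$ are the \textit{knots} of $f$.
\end{definition}

The coefficients are unique by linear independence. The set $\Gamma$ is dense in $\B$ because the dual map is a homeomorphism.

Any values on $A$ can be interpolated, and by reflexivity some interpolant minimises $\Phi$. Its dual element vanishes on $\bigcap_{x\in A}\ker\delta_x$, so it lies in $\Gamma_A$. Conversely, by~\eqref{eq:tangent} an interpolant in $\Gamma_A$ is the unique minimiser. We denote by $P_Af$ the unique element of $\Gamma_A$ which agrees with $f$ on $A$. Thus
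\begin{equation}\label{eq:decrease}
\Phi(P_Af)<\Phi(f)\qquad\text{unless } f\in\Gamma_A,\text{ in which case }P_Af=f.
\end{equation}
In general $P_A$ is not linear.

\begin{proposition}[One free knot]\label{prop:line}
Let $x\notin F$ and $b\in\Gamma_F$. For $v\in\R$ let $f_v\in\Gamma_{F\cup x}$ agree with $b$ on $F$ and satisfy $f_v(x)=b(x)+v$.
\begin{enumerate}[label=(\roman*)]
\item The coefficient $c_x(f_v)$ has the sign of $v$. On each of the half lines $v\geq0$ and $v\leq0$ the value $\Phi(f_v)$ increases continuously and strictly with $|v|$, from $\Phi(b)$ to $\infty$.
\item For $v>0$ the function $f_v$ is the unique maximiser of $g(x)$ among all $g$ with $g|_F=b|_F$ and $\Phi(g)\leq\Phi(f_v)$. For $v<0$ it is the unique minimiser.
\end{enumerate}
\end{proposition}

\begin{proof}
If $g\neq f_v$ agrees with $b$ on $F$, then~\eqref{eq:tangent} reads
$$\Phi(g)>\Phi(f_v)+c_x(f_v)\,(g(x)-f_v(x)).$$
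Taking $g=f_{v'}$ shows that $v\mapsto\Phi(f_v)$ is strictly convex with subgradient $c_x(f_v)$. This subgradient vanishes at $v=0$, since $f_0=b$. This proves (i), and (ii) follows from the same inequality.
\end{proof}

So an element of $\Gamma_{F\cup x}$ is determined by its values on $F$, its value of $\Phi$ and the sign of its coefficient at $x$. This allows us to move the knot $x$.

\begin{definition}[Slide]
Let $x,x'\notin F$ and $f\in\Gamma_{F\cup x}$. The \textit{slide} of $f$ from $x$ to $x'$ with $F$ fixed is the unique $g\in\Gamma_{F\cup x'}$ with
$$g|_F=f|_F,\qquad \Phi(g)=\Phi(f),\qquad \sgn c_{x'}(g)=\sgn c_x(f).$$
\end{definition}

Sliding from $x$ to $x'$ and then to $x''$ is the same as sliding from $x$ to $x''$. In particular every slide is undone by sliding back. The following continuity properties are proved in the appendix.

\begin{proposition}\label{prop:cts}
The function $P_Af$ and its coefficients depend continuously on $f$ and on the points of $A$, as long as these stay distinct. Restriction to $A$ is a homeomorphism of $\Gamma_A$ onto $\R^A$. The slide depends continuously on $f$, on $x,x'\notin F$ and on the distinct points of $F$.
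\end{proposition}

\section{Representer Theorems for Point Evaluations}\label{sec:main}
We use the notion of admissibility from~\cite{amp,s1}, but we only ask for it on point data.

\begin{definition}[Admissible regulariser]
A function $\Omega:\B\to\R\cup\{\infty\}$ is \textit{admissible} if for all $m\geq1$, all distinct $x_1,\ldots,x_m\in X$ and all $y\in\R^m$ the problem~\eqref{eq:problem} has a solution $f_0$ with
$$f_0^*=\sum_{i=1}^m c_i\delta_{x_i}.$$
\end{definition}

For a Hilbert space with kernel $K$ and $\Phi=\frac12\norm{\cdot}^2$ this means $f_0=\sum_i c_iK(\cdot,x_i)$. There is only one interpolant of the required form, so $\Omega$ is admissible if and only if
\begin{equation}\label{eq:adm}
\Omega(P_Af)\leq\Omega(f)\qquad\text{for all }f\in\B\text{ and all }A\neq\emptyset.
\end{equation}

To state our hypotheses we measure the smoothness of $\Phi^*$ by
$$\rho_R(t)=\sup\{\Phi^*(f^*+\nu)-\Phi^*(f^*)-\nu(f) : \norm{f^*}\leq R,\ \norm{\nu}\leq Rt\}.$$
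As $\Phi$ is uniform, $\rho_R(t)=o(t)$ as $t\to0$ for every $R>0$. We call an arc $\gamma$ \textit{tame} if for every $R$
$$\sum_k\rho_R\big(\norm{\delta_{\gamma(t_{k+1})}-\delta_{\gamma(t_k)}}\big)\longrightarrow0$$
as the mesh of the partition $(t_k)$ of $[0,1]$ tends to zero. We will assume one of the following.
\begin{enumerate}[label=(\Alph*)]
\item Any two points of $X$ are joined by a tame arc.
\item $\B$ is a Hilbert space with kernel $K$, and $\Phi=\frac12\norm{\cdot}^2$. Every point of $X$ has a neighbourhood $U$ which can be identified by a homeomorphism with a convex subset of a Euclidean space, not contained in a line, so that for some $L$
$$K(x,x)-2K(x,y)+K(y,y)\leq L|x-y|\qquad\text{for all }x,y\in U.$$
\end{enumerate}

\begin{remark}\label{rmk:hyp}
Let $X\subset\R^d$ be convex, or open and connected. If every $f\in\B$ is locally H\"older continuous with exponent $\alpha\leq1$, then by uniform boundedness $x\mapsto\delta_x$ is $\alpha$-H\"older along every polygonal arc. Hence (A) holds in the following cases.
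\begin{enumerate}[label=(\roman*)]
\item $\alpha=1$, and $\Phi$ is any uniform regulariser.
\item $\B$ is uniform, the modulus of smoothness of $\B^*$ is $O(t^q)$ with $1<q\leq2$, $\alpha>1/q$, and $\Phi=\frac1p\norm{\cdot}^p$ with $\frac1p+\frac1q=1$. Indeed Xu~\cite{xu} proved that in such a dual space the function $\Phi^*=\frac1q\norm{\cdot}^q$ satisfies $\Phi^*(\mu+\nu)\leq\Phi^*(\mu)+\nu((\Phi^*)'(\mu))+C\norm{\nu}^q$, so $\rho_R(t)=O(t^q)$.
\end{enumerate}
All powers of a norm have the same sets $\Gamma_A$, so the choice of $p$ in (ii) does not affect admissibility. Condition (B) holds for every locally Lipschitz kernel on a connected smooth manifold or a convex body of dimension at least two.
\end{remark}

\begin{theorem}\label{thm:main}
Assume (A) or (B). A function $\Omega:\B\to\R\cup\{\infty\}$ is admissible if and only if
\begin{equation}\label{eq:order}
\Omega(g)\leq\Omega(f)\qquad\text{for all }f\in\B\text{ and }g\in\Gamma\text{ with }\Phi(g)<\Phi(f).
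\end{equation}
A lower semicontinuous $\Omega$ is admissible if and only if
$$\Omega(f)=h(\Phi(f))$$
for a non-decreasing function $h$.
\end{theorem}

To read~\eqref{eq:order} in closed form, put $h(t)=\sup\{\Omega(g):g\in\Gamma,\ \Phi(g)<t\}$. Then $\Omega\geq h\circ\Phi$ everywhere, and $\Omega(g)\leq\lim_{t\searrow\Phi(g)}h(t)$ for $g\in\Gamma$. So on finite expansions $\Omega=h\circ\Phi$ outside countably many level sets, as in~\cite{s1}. Off $\Gamma$ only a lower bound can hold, since increasing $\Omega$ there preserves~\eqref{eq:adm}.

We will derive Theorem~\ref{thm:main} from the following result.

\begin{theorem}[Reachability]\label{thm:reach}
Assume (A) or (B). Let $f\in\B$ and $g\in\Gamma$ with $\Phi(g)<\Phi(f)$. Then there are nonempty finite sets $A_1,\ldots,A_n\subset X$ such that
$$g=P_{A_n}\cdots P_{A_1}f.$$
\end{theorem}

We write $f\to g$ if $g$ is obtained from $f$ by finitely many (possibly no) maps $P_A$ with $A\neq\emptyset$. We write $f\To g$ if $g$ lies in the closure of $\{g':f\to g'\}$. This closure is invariant under the continuous maps $P_A$, so $\To$ is transitive. We call $f$ and $g$ \textit{equivalent} if $f\To g$ and $g\To f$.

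Our first lemma says that the value at a knot can always be moved in the direction in which $\Phi$ decreases. It needs neither (A) nor (B).

\begin{lemma}\label{lma:relax}
In the notation of Proposition~\ref{prop:line} we have $f_v\to f_{v'}$ whenever $0<v'\leq v$ or $v\leq v'<0$.
\end{lemma}

\begin{proof}
We treat positive $v$, the other case being symmetric. Choose an arc $\gamma$ which starts at $x$ and misses $F$, and define $T_t(v)$ by
$$P_{F\cup x}P_{F\cup\gamma(t)}f_v=f_{T_t(v)}.$$
This is continuous in $(t,v)$, and $T_0(v)=v$. Fix $v_0>0$. For $t>0$ we have $f_{v_0}\notin\Gamma_{F\cup\gamma(t)}$, so $\Phi$ strictly decreases by~\eqref{eq:decrease}. For a small $t>0$ we therefore have $0<T_t(v_0)<v_0$.

Choose an open interval $I\ni v_0$ such that $T_t(I)$ lies entirely below $I$. If $v'<v$ both lie in $I$, the intermediate value theorem gives $s\in(0,t)$ with $T_s(v)=v'$. So the claim holds within $I$. Any compact interval $[v',v]\subset(0,\infty)$ can be cut into finitely many pieces, each contained in such an $I$.
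\end{proof}

Next we ask which slides can be carried out by refitting. We call an arc \textit{free} if the following holds for every subarc, with endpoints $x,x'$ in either order, and every $F$ disjoint from that subarc: each $f\in\Gamma_{F\cup x}$ satisfies $f\To g$, where $g$ is its slide to $x'$ with $F$ fixed. Since we can slide back, $f$ and $g$ are then equivalent.

\begin{lemma}\label{lma:tame}
Tame arcs are free.
\end{lemma}

\begin{proof}
Subarcs and reversals of tame arcs are tame. So let $\gamma$ be a tame arc missing $F$, let $f\in\Gamma_{F\cup\gamma(0)}$ and put $b=P_Ff$. We may assume $f\neq b$. For a partition $0=t_0<\dots<t_n=1$ put
$$x_k=\gamma(t_k),\qquad g_0=f,\qquad g_{k+1}=P_{F\cup x_{k+1}}g_k,\qquad c_k=c_{x_k}(g_k).$$
All $g_k$ agree with $b$ on $F$ and satisfy $\Phi(g_k)\leq\Phi(f)$. The distance of $\delta_{\gamma(t)}$ from $\vecspan\{\delta_x:x\in F\}$ has a positive minimum. Hence $\norm{b}$, $\norm{g_k}$, $\norm{g_k^*}$ and $|c_k|$ are bounded by some $R$ independent of the partition.

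Let $\nu=c_k(\delta_{x_{k+1}}-\delta_{x_k})$. The functional $g_k^*+\nu$ only involves the points of $F\cup x_{k+1}$, so it takes the same value on $g_k$ and $g_{k+1}$. By the definition of $\Phi^*$,
$$\Phi(g_{k+1})\geq(g_k^*+\nu)(g_k)-\Phi^*(g_k^*+\nu),\qquad \Phi(g_k)=g_k^*(g_k)-\Phi^*(g_k^*).$$
Subtracting gives
$$0\leq\Phi(g_k)-\Phi(g_{k+1})\leq\rho_R(\norm{\delta_{x_{k+1}}-\delta_{x_k}}).$$
So $\Phi(g_n)$ tends to $\Phi(f)$ as the mesh tends to zero.

It remains to check that the sign is preserved. Put $v_k=(g_k-b)(x_k)$ and $\eta=\frac12(\Phi(f)-\Phi(b))$. For fine partitions~\eqref{eq:tangent} gives $c_kv_k>\Phi(g_k)-\Phi(b)\geq\eta$, so $|v_k|>\eta/R$. On the other hand $v_{k+1}=(g_k-b)(x_{k+1})$, so $|v_{k+1}-v_k|\leq2R\norm{\delta_{x_{k+1}}-\delta_{x_k}}$. Thus for fine partitions all $v_k$ have the same sign. By Proposition~\ref{prop:line} the functions $g_n$ converge to the slide of $f$.
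\end{proof}

A slide keeps the values at all knots but one, so it is not clear that slides can connect very different functions. The next lemma shows that they can. The idea is to move two knots around a loop and to show that no function comes back to itself for all loops.

\begin{lemma}\label{lma:two}
Let $x,x'$ be the endpoints of a free arc which misses $F$. Then any two elements of $\Gamma_{F\cup\{x,x'\}}$ which agree on $F$ and have the same value of $\Phi$ are equivalent.
\end{lemma}

\begin{proof}
We identify the arc with $[0,1]$. Let $b\in\Gamma_F$ have the common values on $F$, and let $r$ be the common value of $\Phi$. If $r=\Phi(b)$ both functions equal $b$, so assume $r>\Phi(b)$. For $0\leq s<t\leq1$ put
\begin{gather*}
D=\{g\in\B : g|_F=b|_F,\ \Phi(g)\leq r\},\\
C(s,t)=\{g\in D\cap\Gamma_{F\cup\{s,t\}}:\Phi(g)=r\}.
\end{gather*}
The minimal value of $\Phi$, as a function of the two values prescribed at $0$ and $1$, is convex with bounded sublevel sets and has minimum $\Phi(b)<r$. So $C(0,1)$ is homeomorphic to the boundary of a planar convex body, that is to a circle.

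Sliding one knot at a time, with $F$ and the other knot fixed, gives a map
$$H_{s,t}:\ C(0,1)\longrightarrow C(s,1)\longrightarrow C(s,t)\longrightarrow C(0,t)\longrightarrow C(0,1).$$
The two knots never meet, so $H_{s,t}f$ is equivalent to $f$. It depends continuously on $(s,t,f)$, and $H_{0,t}$ is the identity.

\Part{1}{No function is fixed by all $H_{s,t}$}
Suppose that $f$ is. Then the two routes from $C(0,1)$ to $C(s,t)$ take $f$ to the same function $f_{s,t}$. It is a slide of $f_{s,1}$ and also a slide of $f_{0,t}$. Hence
\begin{align*}
f_{s,t}(s)&=f_{s,1}(s), & \sgn c_t(f_{s,t})&=\sgn c_1(f_{s,1}),\\
f_{s,t}(t)&=f_{0,t}(t), & \sgn c_s(f_{s,t})&=\sgn c_0(f_{0,t}).
\end{align*}
Since $D$ is bounded, $f_{s,t}(s)-f_{s,t}(t)$ tends to zero with $t-s$. So the continuous functions $s\mapsto f_{s,1}(s)$ and $t\mapsto f_{0,t}(t)$ coincide on $(0,1)$. Calling this function $u$, we have
$$f_{s,t}(s)=u(s),\qquad f_{s,t}(t)=u(t).$$
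The sign of a continuous function is constant on some subinterval of any given interval. So there are an open interval $I\subset(0,1)$ and $\alpha,\beta\in\{-1,0,1\}$ with
$$\sgn c_s(f_{s,t})=\alpha,\qquad\sgn c_t(f_{s,t})=\beta\qquad\text{for all }s<t\text{ in }I.$$
They are not both zero because $r>\Phi(b)$.

Suppose first that $\alpha\beta=-1$, and take $s<z<t$ in $I$. The functions $f_{s,z}$ and $f_{z,t}$ have a knot at $z$, so they differ from $f_{s,t}$. All three have $\Phi=r$, and~\eqref{eq:tangent} gives
\begin{align*}
0&>f_{s,z}^*(f_{s,t}-f_{s,z})=c_z(f_{s,z})\,\big(f_{s,t}(z)-u(z)\big),\\
0&>f_{z,t}^*(f_{s,t}-f_{z,t})=c_z(f_{z,t})\,\big(f_{s,t}(z)-u(z)\big).
\end{align*}
The two coefficients have the opposite signs $\beta$ and $\alpha$, which is impossible.

Suppose next that $\alpha,\beta\geq0$, and let $g\in D$. For $s<t$ in $I$ we have $f_{s,t}^*(g-f_{s,t})\leq0$, so $g(s)\leq u(s)$ or $g(t)\leq u(t)$. Letting $t$ tend to $s$ shows that $g\leq u$ on $I$. Thus $f_{s,t}$ maximises over $D$ both the value at $s$ and the value at $t$. By Proposition~\ref{prop:line}(ii) it lies in $\Gamma_{F\cup s}$ and in $\Gamma_{F\cup t}$. Then $\alpha=\beta=0$, a contradiction. The case $\alpha,\beta\leq0$ is symmetric.

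\Part{2}{Equivalence classes are open in $C(0,1)$}
Given $f$, choose $s<t$ with $H_{s,t}f\neq f$. Lift the homotopy $(H_{s',t})_{0\leq s'\leq s}$ to maps $\widetilde H_{s'}$ of the universal cover $\R$ of the circle, with $\widetilde H_0$ the identity. If $\xi$ is a lift of $f$ then $\widetilde H_s\xi\neq\xi$. Fix $\zeta$ strictly between these two numbers.

For all $\xi'$ near $\xi$ the number $\zeta$ still lies between $\xi'$ and $\widetilde H_s\xi'$, so $\widetilde H_{s'}\xi'=\zeta$ for some $s'$. Hence all elements of $C(0,1)$ near $f$ are equivalent to the one represented by $\zeta$. As the circle is connected, it consists of a single class.
\end{proof}

We can now prove the two theorems. All we need from (A) or (B) is that any two points are joined by a free arc. Under (A) this is Lemma~\ref{lma:tame}. Under (B) it is Proposition~\ref{prop:lip} below, whose proof uses only Lemma~\ref{lma:relax} from this section.

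\begin{proof}[Proof of Theorem~\ref{thm:reach}]\leavevmode
\Part{1}{All finite expansions on a level set of $\Phi$ are equivalent}
Let $f\in\Gamma$ have a set of knots $A$ with at least two elements. Follow a free arc from one knot towards another and stop at the first further knot. This gives a free arc which meets $A$ exactly in its endpoints $x,x'$. Put $F=A\setminus\{x,x'\}$. By Proposition~\ref{prop:line} some element of $\Gamma_{F\cup x}$ agrees with $f$ on $F$ and has the same value of $\Phi$. By Lemma~\ref{lma:two} it is equivalent to $f$, and it has fewer knots.

By induction every nonzero $f\in\Gamma$ is equivalent to a function with one knot and the same value of $\Phi$. Any two such functions lie in a common set $\Gamma_{\{x,x'\}}$. If they have the same value of $\Phi$, they are equivalent by Lemma~\ref{lma:two} with $F=\emptyset$.

\Part{2}{Approximate reachability}
Let $f\in\B$ and $0\neq g\in\Gamma$ with $\Phi(g)<\Phi(f)$. If $\mu$ is a linear combination of evaluations at points of $A$, then $\Phi(P_Af)\geq\mu(f)-\Phi^*(\mu)$. Taking $\mu$ close to $f^*$ we find $A$ with $\Phi(P_Af)>\Phi(g)$. By Part~1, $P_Af$ is equivalent to a function with one knot. Lemma~\ref{lma:relax} takes this to a function with one knot and $\Phi=\Phi(g)$, which is equivalent to $g$. Hence $f\To g$.

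\Part{3}{Exact reachability}
Let $f,g$ be as in Part~2 and let $A$ be the set of knots of $g$. Consider the nonempty open subset
$$O=\{g'\in\Gamma_A : 0<\sgn c_x(g)\cdot(g'(x)-g(x))<\varepsilon\ \ \forall x\in A\}$$
of $\Gamma_A$. For small $\varepsilon$ all elements of its closure have $\Phi<\Phi(f)$ and coefficients of the same signs as $g$. Starting from any $g'\in O$ we can then use Lemma~\ref{lma:relax} to change the values on $A$ into those of $g$, one at a time. So $g'\to g$.

By Part~2 we have $f\To g'$ for $g'\in O$. The set $P_A^{-1}(O)$ is an open neighbourhood of $g'$ in $\B$, so it contains some $f'$ with $f\to f'$. Now $f\to f'\to P_Af'\to g$.

Finally let $g=0$. Choose $g'\in\Gamma_{\{x,x'\}}$ with $g'(x)=0$ and with $g'(x')\neq0$ so small that $\Phi(g')<\Phi(f)$. Then $f\to g'\to P_{\{x\}}g'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Omega$ is admissible then~\eqref{eq:order} follows from~\eqref{eq:adm} and Theorem~\ref{thm:reach}. Conversely~\eqref{eq:order} and~\eqref{eq:decrease} give~\eqref{eq:adm}. In particular $h\circ\Phi$ is admissible for every non-decreasing $h$.

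Now let $\Omega$ be admissible and lower semicontinuous, and let $f,g\in\B$ with $\Phi(g)\leq\Phi(f)$. We show that $\Omega(g)\leq\Omega(f)$, which gives the claimed form. If $f=0$ then $g=0$. Otherwise $\Phi(\lambda g)\leq\lambda\Phi(g)<\Phi(f)$ for $0<\lambda<1$. As $\Gamma$ is dense, $g$ is a limit of functions $g_n\in\Gamma$ with $\Phi(g_n)<\Phi(f)$. Hence $\Omega(g)\leq\liminf\Omega(g_n)\leq\Omega(f)$.
\end{proof}

\begin{remark}
The limiting argument of~\cite{amp} transfers the result to regularised least squares. Let $\Omega$ be lower semicontinuous and bounded below. Suppose that $\sum_{x\in A}(g(x)-y_x)^2+\lambda\Omega(g)$ has a minimiser $g_\lambda\in\Gamma_A$ for all data and all $\lambda>0$. Take $y=f|_A$ with $\Omega(f)<\infty$. Comparing with $f$ shows that $\Omega(g_\lambda)\leq\Omega(f)$ and that $g_\lambda|_A$ tends to $y$ as $\lambda$ tends to $0$. So $g_\lambda$ converges to $P_Af$ and~\eqref{eq:adm} holds. Under (A) or (B) we again get $\Omega=h\circ\Phi$.
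\end{remark}

\section{Lipschitz kernels in higher dimensions}\label{sec:lipschitz}
For a Lipschitz kernel the procedure of Lemma~\ref{lma:tame} may lose a fixed amount of norm per unit length, however small the steps are. This loss is quadratic in the coefficient of the moving knot. So it should be cheaper to split a knot in two and to move the halves side by side, for which we need a second dimension. The difficulty is that the two coefficients drift in a way we cannot control. We get around this by working where a single knot is almost as expensive to move as it can be.

\begin{proposition}\label{prop:lip}
If (B) holds then every arc in $X$ is free.
\end{proposition}

\begin{proof}
Write $k_x=K(\cdot,x)$. Now $\Gamma_A=\vecspan\{k_x:x\in A\}$, and $P_A$ is the orthogonal projection onto it. Given $F$, for $x\notin F$ we put
$$\sigma(x)=\norm{k_x-P_Fk_x}>0,\qquad u_x=\frac{k_x-P_Fk_x}{\sigma(x)}.$$
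The elements of $\Gamma_{F\cup x}$ are the functions $b+ru_x$ with $b\in\Gamma_F$ and $r\in\R$. Such a function has coefficient $r/\sigma(x)$ at $x$, and its slide to $x'$ is $b+ru_{x'}$.

\Part{1}{The cost of a slide}
Fix $f_0\in\Gamma$, and put $C=\{g:f_0\to g\}$ and $\psi(f)=\dist(f,C)^2$. For $g\in C$ and $A\neq\emptyset$ we have $P_Ag\in C$ and
$$\norm{P_Af-P_Ag}\leq\norm{f-g},\qquad \norm{f-P_Ag}^2\leq\norm{f-P_Af}^2+\norm{P_Af-g}^2.$$
Taking infima over $g$ and iterating, we get
$$0\leq\psi(f)-\psi(f')\leq\norm{f}^2-\norm{f'}^2\qquad\text{whenever }f\to f'.$$
Let $v\perp\Gamma_F$ be a unit vector at angle $a<\pi/2$ from $u_x$. Both $b+rv$ and $b+ru_x$ lead to $b+r\cos(a)u_x$, the first by $P_{F\cup x}$ and the second by Lemma~\ref{lma:relax}. Therefore
\begin{equation}\label{eq:angle}
|\psi(b+rv)-\psi(b+ru_x)|\leq r^2\sin^2a.
\end{equation}

Fix a neighbourhood $U$ as in (B). For nearby $x,x'\in U\setminus F$ and $v=u_{x'}$ we have
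$$\sin^2a\leq\norm{k_x-k_{x'}}^2/\sigma(x')^2\leq L|x-x'|/\sigma(x')^2.$$
Summing over fine partitions of a segment $J=[x,x']\subset U\setminus F$ gives
\begin{equation}\label{eq:theta}
|\psi(b+ru_{x'})-\psi(b+ru_x)|\leq\theta\int_J\frac{r^2}{\sigma^2}\,\mathrm{d}\ell
\end{equation}
with $\theta=L$, where $\ell$ is Euclidean length. The integrand is the square of the coefficient of the moving knot. From now on $\theta\in[0,L]$ denotes the \textit{least} constant for which~\eqref{eq:theta} holds for all $F$, $b$, $r$ and $J$.

It suffices to prove that $\theta=0$ for every $f_0$ and $U$. Indeed an arc missing $F$ can be subdivided so that consecutive points are joined by a segment which lies in some $U$ and misses $F$. So $\psi$ is unchanged by slides along the arc. A slide $g$ of $f_0$ then has $\psi(g)=\psi(f_0)=0$, which means $f_0\To g$.

\Part{2}{Choice of constants}
Suppose that $\theta>0$ and put $M=3L/\theta$. For each $\beta\in(0,\frac12]$ we choose $\kappa=\kappa(\beta)\in(0,1]$ with the following property. Let
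$$0<w\leq\kappa,\qquad a_1,a_2\geq\beta w,\qquad(a_1+a_2)^2\leq2w^2.$$
Then on the square $|a_i'-a_i|\leq\sqrt{M\kappa}\,w$ both $a_i'$ are positive, their sum is less than $\pi/2$, and
\begin{equation}\label{eq:kappa}
\sup\frac{\sin^2a_1'}{\sin^2(a_1'+a_2')}+\sup\frac{\sin^2a_2'}{\sin^2(a_1'+a_2')}\leq1-\frac{\beta^2}2.
\end{equation}
This is possible because $(a_1/w,a_2/w)$ ranges over a compact subset of $(0,\infty)^2$. As $\kappa$ tends to zero the left hand side therefore approaches
$$\frac{a_1^2+a_2^2}{(a_1+a_2)^2}=1-\frac{2a_1a_2}{(a_1+a_2)^2}\leq1-\beta^2$$
uniformly. We now fix
$$\kappa_0=\kappa(\tfrac12),\qquad\beta=\sqrt{\kappa_0/32},\qquad\kappa_1=\kappa(\beta),\qquad\Lambda=3+2/\beta^2.$$
These depend only on $M$. Below, $\varepsilon>0$ is small enough in terms of them.

\Part{3}{Two almost extremal tracks}
Choose $F,b,r,J$ for which~\eqref{eq:theta} fails with the constant $(1-\frac\varepsilon2)\theta$. If we cut $J$ into equal pieces it still fails on one of them. So we may assume that $J$ is so short that for some $\sigma_0>0$
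$$1-\tfrac\varepsilon2\leq\sigma_0^2/\sigma^2<1\ \text{ on }J,\qquad T:=\theta\,\ell(J)/\sigma_0^2\leq1.$$
Let $x_1:[0,T]\to J$ be a parametrisation with constant speed $\sigma_0^2/\theta$. Choose $z\in U$ outside the line through $J$ and put $x_2(s)=(1-\eta)x_1(s)+\eta z$. This second track is disjoint from the first. For small $\eta>0$ it misses $F$ and $\sigma>\sigma_0$ on it. We write
$$u_i(s)=u_{x_i(s)},\qquad\Psi(v)=\psi(b+rv)/r^2,\qquad\phi_i(s)=\Psi(u_i(s)).$$
By~\eqref{eq:theta} both $\phi_i$ are $1$-Lipschitz. With the right orientation of $J$ and small enough $\eta$ we have
\begin{equation}\label{eq:tracks}
\begin{gathered}
\phi_i(T)-\phi_i(0)>(1-\varepsilon)T,\qquad|\phi_1(0)-\phi_2(0)|\leq\varepsilon T,\\
\angle(u_1(s),u_2(s))\leq\sqrt{\varepsilon T}\quad\text{for all }s.
\end{gathered}
\end{equation}
The projection onto the ball of radius $\sigma_0$ is $1$-Lipschitz, so $\norm{u_x-u_{x'}}\leq\norm{k_x-k_{x'}}/\sigma_0$ on the tracks. An angle is at most $\pi/2$ times its chord, and we obtain
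\begin{equation}\label{eq:speed}
\angle(u_i(s),u_i(s'))\leq\sqrt{M|s-s'|}.
\end{equation}

\Part{4}{Synchronising the tracks and choosing a scale}
Only differences of $\Psi$ will matter, so we may add a constant to it and assume $\phi_1(0)=0$. The functions $e_i(s)=s-\phi_i(s)$ are Lipschitz and non-decreasing, with total increase less than $\varepsilon T$. Also $|e_i|\leq2\varepsilon T$.

Let $Z_i$ be the set of $s$ such that $|e_i(s')-e_i(s)|>\sqrt\varepsilon\,|s'-s|$ for some $s'$. By the Hardy--Littlewood maximal inequality for $e_i'$, its measure is at most $2\sqrt\varepsilon\,T$. The same bound holds for $\phi_i(Z_i)$. So there is a level $\lambda\in[0.4\,T,0.6\,T]$ outside $\phi_1(Z_1)\cup\phi_2(Z_2)$. Choose $s_i$ with $\phi_i(s_i)=\lambda$. Then $s_i\notin Z_i$ and $|s_i-\lambda|\leq2\varepsilon T$.

We shift the parameter on track $i$ so that $s_i$ becomes $0$, and we subtract $\lambda$ from $\Psi$. Let $W(s)=\angle(u_1(s),u_2(s))$ in the new parameters. For $|s|\leq T/3$ we now have
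$$|\phi_i(s)-s|\leq\sqrt\varepsilon\,|s|,\qquad 0<W(s)\leq3\sqrt{M\varepsilon T}.$$
The upper bound on $W$ comes from~\eqref{eq:tracks} and~\eqref{eq:speed}. The lower bound holds because the tracks are disjoint and the $k_x$ are linearly independent.

Let $\tau$ be the largest number in $[0,T/3]$ with $\Lambda\max_{|s|\leq\tau}W(s)^2\geq\tau$. Then $0<\tau\leq9\Lambda M\varepsilon T<T/6$, and by continuity equality holds at $\tau$. Put $w=\sqrt{\tau/\Lambda}$. There is $s_*\in[-\tau,\tau]$ with $W(s_*)=w$, and $w\leq3\sqrt{M\varepsilon}\leq\min(\kappa_0,\kappa_1)$. By the maximality of $\tau$, and since $\varepsilon$ is small,
\begin{equation}\label{eq:window}
W(s)^2\leq2w^2,\qquad|\phi_i(s)-s|\leq2\sqrt\varepsilon\,\Lambda w^2\leq\beta^2w^2\qquad\text{for }|s|\leq2\tau.
\end{equation}

\Part{5}{Moving two knots side by side}
A \textit{state} is a pair $(s,v)$, where $|s|\leq2\tau$ and $v$ lies on the short arc of the great circle between $u_1(s)$ and $u_2(s)$. Let $a_i$ be the angle between $v$ and $u_i(s)$, so that
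$$a_1+a_2=W(s),\qquad v=\frac{\sin(a_2)\,u_1(s)+\sin(a_1)\,u_2(s)}{\sin(a_1+a_2)}.$$
We call $E=\Psi(v)-s$ the \textit{defect} of the state. By~\eqref{eq:angle} and~\eqref{eq:window},
\begin{equation}\label{eq:defect}
|E|\leq\min(a_1,a_2)^2+\beta^2w^2\leq w^2.
\end{equation}

A \textit{step} of signed length $t$ applies two slides to $b+rv$. We first slide $x_1(s)$ to $x_1(s+t)$ and then $x_2(s)$ to $x_2(s+t)$, each time with $F$ and the other knot fixed. The function keeps the form $b+rv$ with a unit vector $v$. During the first slide $a_2$ is constant, so $a_1$ changes exactly as the angle between the two ends does. During the second slide $a_1$ is constant. By~\eqref{eq:speed} each $a_i$ stays within $\sqrt{M|t|}$ of its initial value.

While the first knot moves, its coefficient is $r\sin(a_2)/(\sigma\sin(a_1+a_2))$, and symmetrically for the second. We apply~\eqref{eq:theta} with $F$ enlarged by the resting knot. As $\sigma>\sigma_0$ and both tracks have speed at most $\sigma_0^2/\theta$, the step changes $\Psi$ by at most
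$$|t|\left(\sup\frac{\sin^2a_2}{\sin^2(a_1+a_2)}+\sup\frac{\sin^2a_1}{\sin^2(a_1+a_2)}\right),$$
with the suprema taken over the step. For the steps below, Part~2 guarantees that both angles stay positive, so that we arrive at a state again, and~\eqref{eq:kappa} bounds the bracket.

Start at $s_*$ with $a_1=a_2=w/2$ and take a step of length $t=\kappa_0w^2$. Then $\Psi$ changes by at most $\frac78t$, so $E$ falls by at least $t/8=4\beta^2w^2$. Hence either the first state has $E\geq2\beta^2w^2$ or the second state has $E\leq-2\beta^2w^2$. In the first case we walk backwards from the first state, and in the second case forwards from the second state, with steps of length $|t|=\kappa_1w^2$.

As long as $|E|\geq2\beta^2w^2$, the bound~\eqref{eq:defect} gives $\min(a_1,a_2)\geq\beta w$. So the next step changes $\Psi$ by at most $(1-\beta^2/2)|t|$, while it changes $s$ by $t$. By our choice of direction $E$ keeps its sign and $|E|$ grows by at least $\beta^2|t|/2$. We can therefore go on until the next step would leave $[-2\tau,2\tau]$. By then we have covered a distance of at least $\tau-2w^2=(\Lambda-2)w^2$, and so
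$$|E|\geq\tfrac12\beta^2(\Lambda-2)w^2>w^2.$$
This contradicts~\eqref{eq:defect}. Hence $\theta=0$.
\end{proof}

\section{The space is determined by the solutions}\label{sec:space}
Theorem~\ref{thm:main} compares regularisers on one given space. Because Theorem~\ref{thm:reach} is exact, we can also compare with a second space about whose topology we know nothing in advance.

\begin{theorem}\label{thm:space}
Let $\B$ be a uniform Banach space, and assume (A) or (B) with $\Phi=\frac1p\norm{\cdot}^p$ for some $p$. Let $(\B',\norm{\cdot}')$ be any Banach space of functions on $X$. Suppose that for all finite point data the minimal norm interpolant in $\B$ is also a minimal norm interpolant in $\B'$. Then $\B'=\B$ and $\norm{\cdot}'=\lambda\norm{\cdot}$ for some $\lambda>0$.
\end{theorem}

\begin{proof}\leavevmode
\Part{1}{The norms are proportional on $\Gamma$}
By assumption $\Gamma\subset\B'$ and $\norm{P_Af}'\leq\norm{f}'$ for $f\in\Gamma$. The set $\Gamma$ is closed under scalar multiplication. Let $f,g\in\Gamma$ with $\norm{f}=\norm{g}=1$. For $0<t<1$ Theorem~\ref{thm:reach} gives $f\to tg$, so $t\norm{g}'\leq\norm{f}'$. By symmetry $\norm{f}'=\norm{g}'$. After rescaling we may assume that the two norms agree on $\Gamma$.

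\Part{2}{The spaces coincide}
Let $f\in\B'$. For each $A$ the element $g\in\Gamma_A$ interpolating $f$ has $\norm{g}=\norm{g}'\leq\norm{f}'$. So the weakly compact sets
$$\{g\in\B : \norm{g}\leq\norm{f}',\ g|_A=f|_A\}$$
have the finite intersection property. Hence $f\in\B$ and $\norm{f}\leq\norm{f}'$.

Conversely let $f\in\B$ and $\varepsilon>0$. Since $\Gamma$ is dense we can write $f=\sum_ng_n$ with $g_n\in\Gamma$ and $\sum_n\norm{g_n}\leq\norm{f}+\varepsilon$. The series converges absolutely in $\B'$. Its sum there is $f$, because the inclusion of $\B'$ in $\B$ is continuous. So $f\in\B'$ and $\norm{f}'\leq\norm{f}+\varepsilon$.
\end{proof}

Our results also explain the special role of norms among convex regularisers. They are the only ones whose solutions do not depend on the units in which the outputs are measured.

\begin{corollary}
Let $\Phi$ be a uniform regulariser satisfying (A). If $P_A(\lambda f)=\lambda P_Af$ for all $A$, $f$ and $\lambda\in\R$, then $\Phi$ is a strictly increasing function of an equivalent norm on $\B$.
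\end{corollary}

\begin{proof}
The set $\{f:\Phi(f)\leq1,\ \Phi(-f)\leq1\}$ is the unit ball of an equivalent norm, and each $P_A$ maps it into itself. By homogeneity this norm satisfies~\eqref{eq:adm}, so it equals $h\circ\Phi$ by Theorem~\ref{thm:main}. Along a ray both the norm and $\Phi$ increase strictly and continuously from $0$ to $\infty$. Hence $h$ is an increasing bijection of $[0,\infty)$.
\end{proof}

We finish with three examples which show where the results stop.

\begin{example}[The exponent and the dimension are sharp]
Let $X=(0,1]$ and $2\leq p<\infty$. Let $\B_p$ consist of the absolutely continuous functions on $[0,1]$ with $f(0)=0$ and $\norm{f}=\norm{f'}_{L^p}<\infty$. Its dual $L^q$ has modulus of smoothness $O(t^q)$, and $\norm{\delta_x-\delta_y}=|x-y|^{1/q}$. By Jensen's inequality the minimal norm interpolant is the piecewise linear one which is constant after the last data point, for every $p$. So different spaces have the same interpolants. The continuous regulariser $\int|f'|$ is admissible on each of them and is not a function of the norm.

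Thus $\alpha>1/q$ in Remark~\ref{rmk:hyp} cannot be replaced by $\alpha\geq1/q$, for any $q$. For $p=2$ the kernel $\min(x,y)$ is Lipschitz, so (B) cannot be extended to dimension one.
\end{example}

\begin{example}[Continuity is not enough in any dimension]
Let $\B=W^{1,p}(\R^d)$ with $d<p<\infty$ and $\norm{f}^p=\int|f|^p+|\nabla f|^p$. Truncating an interpolant at $\pm\max_i|y_i|$ does not increase its norm. So the minimal norm interpolant has supremum norm $\max_i|y_i|$. Hence $\Omega(f)=\sup|f|$ is admissible, although it is not a function of the norm. For $d=1$ and $p=2$ this is, up to a factor, the space of the Laplace kernel $e^{-|x-y|}$. For $d\geq2$ the Laplace kernel satisfies (B), so Theorem~\ref{thm:main} applies to it.
\end{example}

\begin{example}[The reference norm must be smooth]
On $X=[0,1]$ consider power series $f=\sum_ka_kx^k$ with the norm
$$\norm{f}=\Big(\sum_kM_k^2a_k^2\Big)^{1/2}+\sum_k2^{-k}M_k|a_k|,\qquad M_k\geq2^k.$$
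This norm is uniformly convex but not smooth, and all functions in the space are Lipschitz. The Lagrange interpolants of $x^k$ at $m\leq k$ nodes have degree less than $k$, and their coefficients are bounded independently of the nodes. Choose the $M_k$ recursively so that $2^{-k}M_k$ exceeds the norms of all these polynomials. Then the Lagrange interpolant of any $f$ at $m$ nodes has norm at most
$$\Big\lVert\sum_{k<m}a_kx^k\Big\rVert+\sum_{k\geq m}2^{-k}M_k|a_k|\leq\norm{f}.$$
So all sufficiently fast growing sequences $(M_k)$ give the same minimal norm interpolants, and the conclusion of Theorem~\ref{thm:space} fails.
\end{example}

We have not settled the case of Hilbert spaces in dimension at least two whose kernels are rougher than Lipschitz. The proof of Proposition~\ref{prop:lip} needs the constant $\theta$ to be finite, and we do not know whether continuity of the kernel alone is enough there. Under (A) or (B), however, the picture is complete. Every admissible regulariser returns the interpolants of $\Phi$, and these interpolants determine $\Phi$ up to a monotone transformation.

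\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:cts}]
We begin with a compactness property. Let $A_n$ converge to $A$ as tuples of distinct points, and let $g_n\in\Gamma_{A_n}$ with $\Phi(g_n)$ bounded. Then $g_n^*$ is bounded. The evaluations on $A_n$ converge in norm to the linearly independent evaluations on $A$, so the coefficients of $g_n$ are bounded. Along a subsequence they converge. Then $g_n^*$ converges in norm, and so $g_n$ converges to an element of $\Gamma_A$. To prove convergence of the whole sequence it is therefore enough to identify every such limit.

If $f_n$ converges to $f$ and $g_n=P_{A_n}f_n$, then $\Phi(g_n)\leq\Phi(f_n)$ is bounded. Every limit lies in $\Gamma_A$ and agrees with $f$ on $A$, so it equals $P_Af$. This proves the first claim.

For the second claim choose $e_x\in\B$ with $e_x(x)=1$ and $e_x=0$ on $A\setminus\{x\}$. The inverse of the restriction map is $y\mapsto P_A(\sum_xy_xe_x)$, which is continuous.

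Finally let $g_n$ be the slide of $f_n$ from $x_n$ to $x_n'$ with $F_n$ fixed, where these data converge to $f,x,x',F$ and $x,x'\notin F$. Every limit $g$ lies in $\Gamma_{F\cup x'}$, agrees with $f$ on $F$ and has $\Phi(g)=\Phi(f)$. If $c_x(f)=0$, then $f$ is the unique minimiser for its values on $F$, so $g=f$. Otherwise $\Phi(g)>\Phi(P_Ff)$, so $c_{x'}(g)\neq0$. This coefficient is a limit of numbers with the sign of $c_x(f)$, so it has that sign. In both cases $g$ is the slide of $f$.
\end{proof}

\end{document}
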